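# REPLACING POLYNOMIAL AND OTHER REGULAR CONVEX ARC COSTS BY LINEAR COST NETWORKS OF POLYLOGARITHMIC SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical transformation of a convex cost flow problem into a linear one uses one arc per linear segment, and hence up to $U$ arcs for an arc of capacity $U$. We show that for a broad class of costs, exponentially fewer arcs do the same job exactly. Suppose that a convex function $f$ takes $B$-bit integer values on $\{0,\dots,U\}$, that each bit is computed by a branching program of size $S$, and that the second differences of $f$ form $r_0$ monotone runs. We construct a linear cost network with $r_0S^2(B\log U)^{O(1)}$ arcs in which the least cost of sending $v$ units is $f(v)-f(0)$ for every $v$. Convex polynomials with integer coefficients are a special case. For such costs, the convex minimum cost flow and constrained maximum flow problems become instances of the linear problems through a fixed arc-by-arc substitution. We also show that, in the worst case and up to logarithmic factors, $\varepsilon^{-1/k}$ arcs are necessary and sufficient to approximate within $\varepsilon$ a convex function on $[0,1]$ with $k\ge2$ bounded derivatives. Parallel arcs alone achieve only $\varepsilon^{-1/2}$.

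## 1. INTRODUCTION

Consider a directed network $G=(N,A)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Arc $(i,j)$ has an integer capacity $u_{ij}\le U$ and a nondecreasing convex cost $C_{ij}$ with $C_{ij}(0)=0$. Ahuja and Orlin [1993] studied the constrained maximum flow problem:

$$\text{Maximize } v \tag{1a}$$

subject to

$$x \text{ is a flow of value } v \text{ from } s \text{ to } t,\quad 0\le x\le u, \tag{1b}$$

$$\sum_{(i,j)\in A}C_{ij}(x_{ij})\le D. \tag{1c}$$

They treat linear and convex costs separately. The convex version does reduce to the linear one, with a parallel arc for each segment of $C_{ij}$, but the number of arcs can be exponential in $\log U$. They therefore keep these arcs implicit and refine them as their algorithm proceeds.

We ask whether this growth can be avoided. In a linear cost network, the least cost of sending $v$ units from $s$ to $t$ is a convex function of $v$, which we call the *cost curve*. It is the curve traced in the parametric budget problem of Fulkerson [1959]. Any network with cost curve $f$ can take the place of an arc with cost $f$. The question is thus which convex functions are cost curves of small networks.

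Throughout Sections 1 to 4, functions are linear between successive integers. The *curvature* of $f$ at an integer $v$ is $f(v+1)-2f(v)+f(v-1)$. Let $U\ge2$ and $\ell=1+\lceil\log_2U\rceil$.

A *branching program* is an acyclic graph with a start node and two output nodes labeled 0 and 1. Each other node, called an inner node, tests one input bit and has an outgoing arc for each answer. The *size* of the program is its number of inner nodes. We consider functions $f$ on $[0,U]$ under three assumptions.

**Assumption 1 (Integrality assumption).** *The values $f(0),\dots,f(U)$ are integers of absolute value less than $2^B$.*

**Assumption 2 (Succinctness assumption).** *The sign and each bit of $f(v)$ are computed from the bits of $v$ by a branching program of size at most $S$.*

**Assumption 3 (Curvature assumption).** *The function $f$ is convex, and $[0,U]$ can be cut at integers into $r$ pieces so that, over the interior integers of each piece, the largest curvature is at most $1+1/(16\ell)$ times the smallest.*

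Assumption 2 holds with polynomial $S$ for functions computable in logarithmic space, and these include polynomials. Assumption 3 holds with $r=O(r_0B\ell)$ if $f$ is convex and its sequence of curvatures consists of $r_0$ monotone runs.

Our main result, Theorem 2, is that under these assumptions $f-f(0)$ is the cost curve of a network with $rS^2(B\ell)^{O(1)}$ arcs. If Assumption 3 is dropped, a small network still exists once a suitable quadratic is added to $f$ (Theorem 1). We do not know whether convexity alone can replace Assumption 3, and we have not tried to minimize the exponents. Section 5 treats approximation, where no computability assumption is needed. Section 6 gives consequences for flow problems.

Earlier algorithms accommodate convex costs by changing the algorithm. Minoux [1986] and Hochbaum and Shanthikumar [1990] solve a sequence of adaptively chosen linearizations. Végh [2016] extends capacity scaling to a strongly polynomial algorithm for a class that includes quadratic costs, and Chen et al. [2022] use barrier functions.

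The closest precedent for our construction is the network of Zadeh [1973], whose cost curve has exponentially many breakpoints. In the version of Disser and Skutella [2019], successive augmenting paths cost $0,1,2,\dots$. Those networks were designed to prove lower bounds, but they settle our question for quadratic costs, and they are our starting point. We know of no earlier construction of polylogarithmic size even for $v^3$.

Related results are known in more permissive models. Ben-Tal and Nemirovski [2001] approximate second-order cones by linear programs whose size is logarithmic in the accuracy. Yarotsky [2017] uses a folding construction for $x^2$ to obtain the rate $\varepsilon^{-1/k}$, up to a logarithmic factor, with neural networks. The idea that adding or subtracting a fixed convex term lets a linear program simulate computation appears in Hrubeš [2020] and in arXiv:2612.21167. These models can copy a variable and multiply it by a constant. A flow network can do neither, since one more unit of flow changes the optimal solution along a single path.

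## 2. RELATIONSHIP TO PARAMETRIC MINIMUM COST FLOWS

A *gadget* is a linear cost network with terminals $s$ and $t$, integer capacities, no negative cycle, and no arc entering $s$. Its cost curve $F$ is convex and linear between successive integers, and $F(0)=0$. Its *slope list* is the nondecreasing sequence $F(1)-F(0),\,F(2)-F(1),\dots$. The gadget *realizes* $f$ on $[0,U]$ if its maximum flow value is $U$ and $F=f-f(0)$.

A gadget that meets a larger network only at its terminals behaves as a single arc with cost $F$. We combine gadgets by the following standard operations.

**Lemma 1.**

*(a) Connecting gadgets in series adds their cost curves on the common domain. In particular, one extra arc can shorten the domain and add any linear function.*

*(b) Connecting gadgets in parallel merges their slope lists in sorted order.*

*(c) Multiplying all costs by $c\ge0$ multiplies each slope by $c$. Multiplying all capacities by a positive integer $M$ repeats each slope $M$ times.*

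*(d) If $q$ arcs realize $f$ on $[0,U]$ and $0\le a<U$ is an integer, then $2q+1$ arcs realize $v\mapsto f(v+a)$ on $[0,U-a]$.*

**Proof.** Gadgets in series carry the same flow, while gadgets in parallel divide the flow at least cost. This gives (a) and (b), and (c) follows by scaling. For (d), take the residual network of an optimal integer flow of value $a$, and join a new source to $s$ by an arc of cost zero. ♦

By part (a), it suffices to construct a gadget whose cost curve has the correct curvature.

The next lemma is the construction of Zadeh [1973] and Disser and Skutella [2019], with general increments.

**Lemma 2.** *Let $g_1,\dots,g_h$ be positive numbers with $g_j\ge g_1+\dots+g_{j-1}$ for each $j$. There is a gadget with $4h+1$ arcs and nonnegative costs whose slopes are the $2^h$ subset sums of $g_1,\dots,g_h$.*

**Proof.** For $h=0$, use one arc of capacity 1 and cost 0.

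For $h\ge1$, take the gadget for $g_1,\dots,g_{h-1}$, with terminals $p$ and $q$ and cost curve $F$. Let its slopes be $\sigma_0,\dots,\sigma_{K-1}$, where $K=2^{h-1}$, and put $T=g_1+\dots+g_{h-1}$. Complementing subsets shows that $\sigma_i+\sigma_{K-1-i}=T$. Add four arcs of capacity $K$: the arcs $(s,p)$ and $(q,t)$ with cost 0, and the arcs $(s,q)$ and $(p,t)$ with cost $c=(T+g_h)/2\ge T$.

Suppose that a flow of value $v$ sends $y$ units through the inner gadget. The two costly arcs together carry $v-y$ units, and each carries at least $\max\{0,v-K\}$. Hence $y\le\min\{v,2K-v\}$, and equality is attainable. The cost $c(v-y)+F(y)$ is nonincreasing in $y$, so equality is optimal.

The first $K$ slopes are therefore unchanged. Slope number $K+i$ is $2c-\sigma_{K-1-i}=g_h+\sigma_i$. ♦

We call this gadget a *ladder*. With $g_j=2^{j-1}$, its slopes are $0,1,2,\dots$, so $O(\ell)$ arcs realize on $[0,U]$ the function

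$$Q(v)=v(v-1)/2\qquad(v\text{ an integer}),$$

whose curvature is 1 everywhere. This size is optimal up to a constant factor. Every slope is the cost of an augmenting path, so a gadget with $q$ arcs has at most $3^q$ distinct slopes.

## 3. THE TABLE LOOKUP NETWORK

In this section we make a cost curve display the values of a Boolean function. As the flow value grows, ladders present the inputs $0,1,2,\dots$ in turn to a single copy of a branching program. For each input, the flow blocks the arcs that disagree with that input, runs the program, retracts the run, and removes the blocks.

**Lemma 3.** *Let $\varphi:\{0,\dots,2^h-1\}\to\{0,1\}$, with $h\ge1$, be computed by a branching program of size $S\ge1$. There is a gadget with $O(Sh)$ arcs whose slope list consists, for $k=0,\dots,2^h-1$ in order, of the blocks*

$$\underbrace{8k,\dots,8k}_{S},\quad 8k+2+\varphi(k),\quad 8k+4-\varphi(k),\quad \underbrace{8k+6,\dots,8k+6}_{S}. \tag{2}$$

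**Proof.** Let $\alpha$ be the start node, which we may take to be an inner node, and let $\omega_0,\omega_1$ be the output nodes. Replace each program arc $e=(i,j)$ by a path $i\to p_e\to q_e\to j$ of arcs with capacity 1 and cost 0. Add an arc $(\omega_1,\omega_0)$ with capacity 1 and cost 1. Call this acyclic network the *core*.

A program arc is *inconsistent* with $k$ if its label differs from the bit of $k$ tested at its tail. Each $k$ has exactly $S$ inconsistent arcs.

We join the core to new terminals $s$ and $t$ by pairs of unit capacity arcs, called *links*. For every $k$ there are four stages, and each link of stage $i$ has cost $i$.

| Stage | Entry link | Exit link | Number of pairs |
|---|---|---|---|
| $4k$ | $(s,p_e)$ | $(q_e,t)$ | one for each $e$ inconsistent with $k$ |
| $4k+1$ | $(s,\alpha)$ | $(\omega_0,t)$ | one |
| $4k+2$ | $(s,\omega_0)$ | $(\alpha,t)$ | one |
| $4k+3$ | $(s,q_e)$ | $(p_e,t)$ | one for each $e$ inconsistent with $k$ |

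Order the pairs by stage, and let $F_0(v)$ be the total cost of the first $v$ pairs. The slope list of $F_0$ is (2) with $\varphi=0$. Put $v_k=k(2S+2)+S+1$, the number of pairs in stages up to $4k+1$. We claim that the cost curve equals $F_0(v_k)+\varphi(k)$ at $v_k$, and equals $F_0(v)$ at every other integer $v$.

For the upper bound, saturate the first $v$ pairs. The supplies and demands that they create in the core cancel over each completed group of four stages. In the current group, say number $k$, some inconsistent arcs $e$ have a unit supply at $p_e$ and a unit demand at $q_e$. We route these units along $(p_e,q_e)$ at no cost. If $v=v_k$, there is also a unit supply at $\alpha$ and a unit demand at $\omega_0$. We route this unit along the computation path for $k$, followed by $(\omega_1,\omega_0)$ if necessary, at cost $\varphi(k)$.

For the lower bound, an integer flow of value $v$ uses $v$ entry links and $v$ exit links, so it costs at least $F_0(v)$. Suppose that $\varphi(k)=1$ and that some integer flow of value $v_k$ costs exactly $F_0(v_k)$. This flow must use precisely the links of stages up to $4k+1$, and it must avoid $(\omega_1,\omega_0)$.

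For each inconsistent arc $e=(i,j)$, the links then leave a unit supply at $p_e$ and a unit demand at $q_e$. The only core arc leaving $p_e$, and the only one entering $q_e$, is $(p_e,q_e)$, which has capacity 1. Hence $(i,p_e)$ and $(q_e,j)$ carry no flow. The unit supplied at $\alpha$ must therefore follow the computation path for $k$, which ends at $\omega_1$. This is a contradiction. Since all costs are integers, the claim follows, and with it the slope list (2).

It remains to compress the links. They form $8S+4$ bundles of parallel arcs. The costs in one bundle are the numbers $4k+j$, where $j$ is fixed and $k$ ranges either over all $h$-bit numbers or over those with one prescribed bit. These costs are a nonnegative constant plus the subset sums of distinct powers of 2. By Lemma 2, a ladder and one extra arc replace the bundle. ♦

## 4. THE SCALING CONSTRUCTION

Lemma 3 changes a cost curve by amounts comparable to its curvature. A function of curvature at most 1 in absolute value can, however, depart from linearity by an amount of order $U^2$. We therefore work at every scale $L=U,U/2,\dots,1$. At scale $L$ we add bumps of width about $L$ and height about $L^2$, using only a constant amount of curvature.

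For a power of two $L$, write $[L]=1+z+\dots+z^{L-1}$. Let $b_L(v)$ be the coefficient of $z^v$ in $[L]^3/L^2$; this is a discrete quadratic B-spline. Thus $b_1$ is 1 at $v=0$ and vanishes at the other integers.

The coefficients of any multiple of $[L]$ have the same sum in every residue class modulo $L$. Also, $[2L]=(1+z^L)[L]$. These two facts give

$$\sum_{k\in\mathbb Z}b_L(v-kL)=1, \tag{3}$$

$$4b_{2L}(v)=b_L(v)+3b_L(v-L)+3b_L(v-2L)+b_L(v-3L). \tag{4}$$

**Lemma 4.** *Let $L\le U$ be powers of two, and let $2^h=2U/L$. Suppose that $a:\mathbb Z\to\{0,1\}$ is computed from the bits of $k \bmod 2^h$ by a branching program of size $S\ge1$. Then*

$$16\,Q(v)+\sum_{k\in\mathbb Z}a(k)\,L^2\,b_L(v-kL) \tag{5}$$

*can be realized on $[0,U]$ with $O(S^2\ell)$ arcs.*

**Proof.** Put $P=S+5$ if $L\ge2$, and $P=2S+2$ if $L=1$. By adding unreachable nodes to the program, which increases $S$ by at most a constant factor, we may assume that $P$ is a power of two.

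For $0\le\rho<P$, define $\varphi_\rho(k)=a(Pk+\rho)$. Each bit of $Pk+\rho$ is either constant or a bit of $k$. Hence $\varphi_\rho$ has period $2^h$ and has a program of size exactly $S$. Let $\varphi$ denote any one of these functions.

Suppose first that $L\ge2$, and put $M=L/2$. Apply Lemma 3 to $\varphi$ with $h+1$ input bits, and multiply all costs and capacities by $M$. In parallel, connect a ladder with slopes $0,1,\dots,8M\cdot2^{h+1}-1$. The resulting gadget has $O(S\ell)$ arcs. Block $k$ of its slope list is the sorted merge of the integers $8kM,\dots,8kM+8M-1$ with

$$\underbrace{8kM}_{SM\text{ times}},\quad \underbrace{(8k+2+\varphi(k))M}_{M\text{ times}},\quad \underbrace{(8k+4-\varphi(k))M}_{M\text{ times}},\quad \underbrace{(8k+6)M}_{SM\text{ times}}.$$

Each block has length $(2S+10)M=PL$.

Continuing this rule to all $k\in\mathbb Z$ defines a function $\Gamma_\varphi$ on $\mathbb Z$ with $\Gamma_\varphi(0)=0$. Its curvature has period $2^hPL\ge U$, and the gadget covers two full periods. By Lemma 1(a) and (d), every integer translate of $\Gamma_\varphi$ can therefore be realized on $[0,U]$ with $O(S\ell)$ arcs.

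Let $\Gamma_0$ be the function obtained when $\varphi$ is identically zero. In each of its blocks, four constant stretches alternate with four stretches of $L$ consecutive integers. Its curvature is thus 1 on four runs of $L$ consecutive positions per block, and 0 elsewhere. The translates of one such run by multiples of $L$ tile $\mathbb Z$. Consequently,

$$\sum_{\rho=0}^{P-1}\Gamma_0(v-\rho L)\ \text{ has curvature 4 everywhere.} \tag{6}$$

Changing $\varphi(k)$ from 0 to 1 affects only $4M$ consecutive slopes. After subtracting $(8k+2)M$, these slopes change from

$$\underbrace{0,\dots,0}_{M},\ \ 0,1,\dots,2M-1,\ \ \underbrace{2M,\dots,2M}_{M}$$

to

$$0,1,\dots,M-1,\ \ \underbrace{M,\dots,M}_{2M},\ \ M,M+1,\dots,2M-1.$$

The change in position $i$ is $i$ for $0\le i<M$, is $2M-i$ for $M\le i<3M$, and is $i-4M$ for $3M\le i<4M$. These are the coefficients of $z[M]^2(1-z^L)$.

Passing from slopes to values multiplies the generating function by $z/(1-z)$. Thus, if $\beta(v)$ is the coefficient of $z^v$ in $[M]^2[L]$, there is an integer $w$, independent of $\varphi$, such that

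$$\Gamma_\varphi(v+w)=\Gamma_0(v+w)+\sum_k\varphi(k)\,\beta(v-kPL).$$

Now define

$$\widehat\Gamma_\varphi(v)=\Gamma_\varphi(v+w)+2\Gamma_\varphi(v+w-M)+\Gamma_\varphi(v+w-2M).$$

Since $(1+z^M)^2[M]^2[L]=[L]^3$, we have

$$\widehat\Gamma_\varphi(v)=\widehat\Gamma_0(v)+\sum_k\varphi(k)\,L^2b_L(v-kPL).$$

By (6), the sum $\sum_\rho\widehat\Gamma_{\varphi_\rho}(v-\rho L)$ has the same curvature as (5). It is realized by $3P$ gadgets in series, each with $O(S\ell)$ arcs.

If $L=1$, use the slope list (2) itself to define $\Gamma_\varphi$. Then

$$\Gamma_\varphi(v+S+1)=\Gamma_0(v+S+1)+\sum_k\varphi(k)\,b_1(v-kP).$$

The curvature of $\Gamma_0$ has period $P$ and sums to 8 over a period. Hence $\sum_\rho\Gamma_{\varphi_\rho}(v+S+1-\rho)+8Q(v)$ has the same curvature as (5). ♦

We now combine the scales. Let $g$ satisfy Assumptions 1 and 2, and let $\gamma$ be the largest absolute value of its curvature. We do not require $g$ to be convex. We may assume $\gamma>0$, since an affine function needs only one arc.

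Extend $g$ linearly until $U$ is a power of two, which leaves $\ell$ unchanged. Subtract an affine function so that $g(0)=g(U)=0$. Then extend $g$ to the real line as an odd function of period $2U$. The curvature is zero at multiples of $U$, so its absolute value is still at most $\gamma$ everywhere.

For $L=1,2,4,\dots,2U$, define sample points and an approximation to $g$ by

$$x_{L,k}=kL+\tfrac32(L-1),\qquad g_L(v)=\sum_k g(x_{L,k})\,b_L(v-kL).$$

Then $g_1=g$. By periodicity and (3), $g_{2U}$ is constant. For $L\le U$, equation (4) gives

$$g_L(v)-g_{2L}(v)=\sum_k d_{L,k}\,b_L(v-kL), \tag{7}$$

where

$$d_{L,2i}=g(x_{L,2i})-\tfrac34g(x_{2L,i-1})-\tfrac14g(x_{2L,i}),$$

$$d_{L,2i+1}=g(x_{L,2i+1})-\tfrac14g(x_{2L,i-1})-\tfrac34g(x_{2L,i}).$$

The weights are those of the corner cutting rule of Chaikin [1974].

**Lemma 5.** $|d_{L,k}|\le\gamma L^2/2$.

**Proof.** The points $x_{L,2i}$ and $x_{L,2i+1}$ lie one quarter and three quarters of the way along $[x_{2L,i-1},x_{2L,i}]$, an interval of length $2L$. Thus $|d_{L,k}|$ is the gap between $g$ and its chord at one of these points. Both $\gamma Q+g$ and $\gamma Q-g$ are convex, so this gap is at most $\gamma$ times the corresponding gap for $Q$.

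For the parabola $x(x-1)/2$, the gap is $3L^2/8$. The piecewise linear function $Q$ exceeds this parabola by an amount between 0 and $1/8$. The gap for $Q$ is therefore at most $(3L^2+1)/8\le L^2/2$. ♦

By Lemma 5, the numbers

$$a_{L,k}=d_{L,k}/L^2+\gamma/2$$

lie in $[0,\gamma]$. They are multiples of $1/(8U^3)$ and have period $2U/L$ in $k$. Write them in binary as

$$a_{L,k}=\sum_j2^j\,a_{L}^{j}(k),\qquad 1/(8U^3)\le2^j\le\gamma.$$

There are $O(B+\ell)$ digit positions, and their weights sum to less than $2\gamma$. Figure 1 describes the construction.

```
algorithm scaling-construction;
begin
  normalize g and extend it periodically;
  L := U;
  while L >= 1 do
  begin
    for every digit position j do
    begin
      build the gadget of Lemma 4 for digit j of the numbers a(L,k);
      multiply its costs by 2^j and append it in series;
    end;
    L := L/2;
  end;
  append a ladder and one arc to adjust the quadratic and linear terms;
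end;
```

**Figure 1.** The scaling construction.

By (3) and (7), the gadgets built at scale $L$ together realize $g_L-g_{2L}+c\,Q$, where $c=16\sum_j2^j<32\gamma$. There are $\ell$ scales, and the differences $g_L-g_{2L}$ sum to $g$ minus a constant. The last step raises the coefficient of $Q$ to $32\ell\gamma$, restores the linear term, and restricts the domain to the original interval.

To count the arcs, we need branching programs for the digits $a_L^j$. We use two standard facts. First, each bit of a function computable in logarithmic space has a branching program of polynomial size, namely the configuration graph of the machine. Second, programs compose: if each node of a program of size $S_1$ is replaced by a program of size at most $S_2$ that computes the bit being tested, the result has size at most $S_1S_2$.

The number $a_{L,k}$ depends on at most six values of the original function $g$, together with $k$ and some constants of $O(B+\ell)$ bits. The six arguments, and the final combination, each require a fixed number of additions, multiplications, comparisons and bit shifts. These can be done in logarithmic space. Each digit therefore has a program of size $S(B\ell)^{O(1)}$. We apply Lemma 4 a total of $O(\ell(B+\ell))$ times, which proves the following theorem.

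**Theorem 1.** *Let $g$ satisfy Assumptions 1 and 2, and let its curvature be at most $\gamma$ in absolute value. Then $g+32\ell\gamma\,Q$ can be realized on $[0,U]$ with $S^2(B\ell)^{O(1)}$ arcs.* ♦

The added quadratic is only $O(\log U)$ times the curvature of $g$, regardless of $S$ and $B$. A convex function of nearly constant curvature already contains a quadratic this large, and this observation gives our main result.

**Theorem 2.** *A function $f$ satisfying Assumptions 1, 2 and 3 can be realized on $[0,U]$ with $rS^2(B\ell)^{O(1)}$ arcs. Given the programs and the $r$ pieces, the gadget can be constructed in polynomial time. Its costs have a common denominator $2^{O(\ell)}$, and all its data have $O(B+\ell+\log S)$ bits. If $f$ is nondecreasing, all costs can be made nonnegative.*

**Proof.** Translate one piece so that it starts at 0. If it has no interior integer, one arc realizes it. Otherwise, let $\mu$ and $\mu'$ be its smallest and largest curvatures, and put

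$$g=2f-(\mu+\mu')Q.$$

This function has integer values of $O(B+\ell)$ bits, and its bits have programs of size $S(B\ell)^{O(1)}$. Its curvature is at most $\gamma=\mu'-\mu$ in absolute value. By Assumption 3,

$$32\ell\gamma\le2\mu\le\mu+\mu'.$$

Hence $2f$ is $g+32\ell\gamma Q$ plus a nonnegative multiple of $Q$. Theorem 1 and a ladder realize this sum, and we halve the costs.

Now connect the $r$ gadgets in parallel. Since $f$ is convex, merging their slope lists simply concatenates them, so the result realizes $f$.

Every step of the construction is explicit, apart from the minimum cost flow computations in Lemma 1(d) and the shortest path computations that determine the linear corrections. These take polynomial time. Before scaling, ladder costs are multiples of $1/2$, and all cost multipliers are multiples of $1/(16U^3)$, with $U$ rounded up to a power of two. All data have magnitude at most $2^{O(B+\ell)}S^{O(1)}$.

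Finally, suppose that $f$ is nondecreasing. Delete the arcs of capacity zero and the nodes unreachable from $s$. Replace the costs by the reduced costs for the shortest path distances from $s$. These are nonnegative, and the cost of every path from $s$ to $t$ falls by $f(1)-f(0)\ge0$. One arc of that cost in series restores the cost curve. ♦

**Corollary 1.** *(a) If a convex function satisfies Assumptions 1 and 2 and its curvatures form $r_0$ monotone runs, then $r_0S^2(B\ell)^{O(1)}$ arcs realize it.*

*(b) If a polynomial of degree $d\ge1$ has integer coefficients of at most $B$ bits and is convex on $\{0,\dots,U\}$, then $(dB\ell)^{O(1)}$ arcs realize it on these integers.*

**Proof.** The curvatures in (a) are integers in $[0,2^{B+2})$. Classify them by the powers of $1+1/(16\ell)$ between which they fall, with zero in a class of its own. Each monotone run splits into $O(B\ell)$ groups of consecutive positions in one class. Cutting at the last position of every group gives Assumption 3 with $r=O(r_0B\ell)$.

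In (b), the curvature is a polynomial of degree less than $d$, so it has at most $d$ monotone runs. The values have $O(B+d\ell)$ bits. They are computable in logarithmic space because iterated addition and multiplication are (Hesse, Allender and Barrington [2002]). Part (a) now applies. ♦

## 5. SMOOTH COST FUNCTIONS

We next consider real convex functions on $[0,1]$ with $f(0)=0$, and allow gadgets to have real capacities. We first show that cost curves approximate such functions essentially as well as piecewise polynomials do. The polynomial pieces need not be convex. That convexity can be imposed cheaply when the knots are free is known in approximation theory (see Leviatan and Shadrin [1997]); we give the short argument needed here.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and let $U\ge1/\varepsilon$ be a power of two. Suppose that $f$ is convex on $[0,1]$, that $f(0)=0$ and $|f|\le1$, and that $f$ varies by at most $\varepsilon$ on every interval of length $1/U$. If $f$ is within $\varepsilon$ of a piecewise polynomial with $K$ pieces of degree at most $d$, where $d\ge1$, then $f$ is within $5\varepsilon$ of the cost curve of a gadget with $K(d\ell)^{O(1)}$ arcs.*

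**Proof.** Consider the grid points $v/U$, and write each polynomial in the variable $v$. If a piece contains at most $d$ grid points, replace it by one constant piece per point. Each other polynomial is bounded by 2 at $d+1$ consecutive integers, so Lagrange interpolation bounds its coefficients by $(2U)^{O(d)}$.

Round all coefficients to multiples of $U^{-d-2}$. Values change by at most $2U^{-2}\le\varepsilon$. We obtain a function $q$ on $\{0,\dots,U\}$ with

$$|q(v)-f(v/U)|\le2\varepsilon.$$

Let $\bar q$ be the largest convex function on $\{0,\dots,U\}$ that lies below $q$. Since $f(v/U)-2\varepsilon$ is convex and lies below $q$, the function $\bar q$ is also within $2\varepsilon$ of $f(v/U)$. Call $v$ a *contact* if $\bar q(v)=q(v)$. The points 0 and $U$ are contacts, and $\bar q$ is linear between consecutive contacts.

Divide $\{0,\dots,U\}$ into $O(Kd)$ stretches on each of which $q$ is one polynomial whose curvature is either always negative or always nonnegative. In a negative stretch, only the endpoints can be contacts. In a nonnegative stretch, the contacts are consecutive integers. Indeed, replacing $\bar q$ by $q$ between two such contacts preserves convexity, so by maximality it changes nothing.

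Thus $\bar q$ consists of $O(Kd)$ pieces, each linear or a convex polynomial. After clearing denominators, the polynomial pieces have coefficients of $O(d\ell)$ bits. Realize the pieces by single arcs or by Corollary 1(b), and connect them in parallel. Then divide the capacities by $U$ and multiply the costs by $U$.

The resulting cost curve has value $\bar q(v)-\bar q(0)$ at $v/U$. Its error is at most $4\varepsilon$ at grid points and at most $5\varepsilon$ between them. ♦

For example, Taylor expansion gives $K=O(1)$ and $d=O(\log(1/\varepsilon))$ for a fixed convex function analytic in a neighborhood of $[0,1]$. For $x^p$ with fixed $p>1$, and for $x\log x$, expansion on the intervals $[2^{-i-1},2^{-i}]$ gives $K,d=O(\log(1/\varepsilon))$. In all these cases, $(\log(1/\varepsilon))^{O(1)}$ arcs suffice.

For finite smoothness, Theorem 3 is optimal up to logarithmic factors. Let $\mathcal F_k$ be the set of convex, $k$ times continuously differentiable functions on $[0,1]$ with $f(0)=0$ whose first $k$ derivatives are at most 1 in absolute value. The lower bound below is a counting argument in the manner of Kolmogorov and Tikhomirov [1959]. To count networks with real data, we use the idea behind Lemma 3 of Ahuja and Orlin [1993]: after capacities are rounded down, discarding a little path flow restores feasibility without raising the cost.

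**Theorem 4.** *Fix an integer $k\ge2$. As $\varepsilon\to0$, every function in $\mathcal F_k$ is within $\varepsilon$ of the cost curve of a gadget with $\varepsilon^{-1/k}(\log(1/\varepsilon))^{O(1)}$ arcs. For each small $\varepsilon$, some function in $\mathcal F_k$ requires $\Omega(\varepsilon^{-1/k}/\log(1/\varepsilon))$ arcs, even if arbitrary real costs and capacities are allowed.*

**Proof.** The upper bound follows from Theorem 3, applied with $\varepsilon/5$ and with Taylor polynomials of degree $k-1$ on $O(\varepsilon^{-1/k})$ equal intervals.

For the lower bound, fix a smooth function $\psi$ supported in $(0,1)$ with $\psi(1/2)=1$. For a small constant $c>0$, put $K=\lfloor(c/(10\varepsilon))^{1/k}\rfloor$ and

$$f_a(x)=\frac{x^2}{4}+cK^{-k}\sum_{i=0}^{K-1}a_i\,\psi(Kx-i),\qquad a\in\{0,1\}^K.$$

If $c$ is small enough, then every $f_a$ belongs to $\mathcal F_k$ and satisfies $0\le f_a'\le1$. Any two of these functions differ by at least $10\varepsilon$ at some point $(i+1/2)/K$, which lies in $[\varepsilon,1-\varepsilon]$.

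Suppose that each $f_a$ is within $\varepsilon$ of the cost curve $F_a$ of a gadget with at most $q$ arcs. We may assume $q\le1/\varepsilon$. Let $\sigma_a$ be the right derivative of $F_a$ at $\varepsilon$. Comparing it with the chords over $[0,\varepsilon]$ and $[\varepsilon,2\varepsilon]$ gives $-1\le\sigma_a\le3$.

Take the residual network of an optimal flow of value $\varepsilon$, keep the nodes reachable from $s$, and pass to reduced costs. This network has at most $2q$ arcs, nonnegative costs, and cost curve

$$R_a(x)=F_a(\varepsilon+x)-F_a(\varepsilon)-\sigma_ax\le3\qquad(0\le x\le1-\varepsilon).$$

Put $\delta=\varepsilon/(6q)$. Delete the arcs of cost greater than $1/\delta$, and reduce all capacities to at most 1. Round capacities down, and costs up, to multiples of $\delta$. Let $\widetilde R_a$ be the cost curve of this rounded network. We claim that

$$R_a(x-\varepsilon)\le\widetilde R_a(x-\varepsilon)\le R_a(x)+\varepsilon\qquad(\varepsilon\le x\le1-\varepsilon). \tag{8}$$

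The first inequality is immediate. For the second, take an optimal acyclic flow of value $x$ in the unrounded network. It carries at most 1 on every arc and at most $3\delta$ on every deleted arc. Discarding path flows of total value at most $6q\delta=\varepsilon$ makes it feasible after rounding, and we may discard exactly $\varepsilon$. Rounding the costs adds at most $2q\delta\le\varepsilon$. This proves (8).

Suppose that $a$ and $b$ give the same rounded network and that $\lfloor\sigma_a/\varepsilon\rfloor=\lfloor\sigma_b/\varepsilon\rfloor$. Then (8) gives $R_a(x-\varepsilon)\le R_b(x)+\varepsilon$, that is,

$$F_a(x)\le F_b(x+\varepsilon)+\bigl(F_a(\varepsilon)-F_b(\varepsilon)\bigr)+(\sigma_a-\sigma_b)x-\sigma_a\varepsilon+\varepsilon\le F_b(x+\varepsilon)+6\varepsilon.$$

Hence $f_a\le f_b+9\varepsilon$ on $[\varepsilon,1-\varepsilon]$. The same holds with $a$ and $b$ exchanged, so $a=b$.

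There are only $(1/\varepsilon)^{O(q)}$ choices for the rounded network and the integer $\lfloor\sigma_a/\varepsilon\rfloor$. Therefore $2^K\le(1/\varepsilon)^{O(q)}$, which is the required bound. ♦

By comparison, a gadget made of parallel arcs needs $\Omega(\varepsilon^{-1/2})$ arcs even for $x^2/4$.

## 6. CONVEX COST FLOWS

We return to the network $G$. Let $M$ be an upper bound on $n$, $m$, $U$, the budget $D$, and the absolute values of any node supplies, all of which are integers. Call the costs *regular* if every $C_{ij}$ is nondecreasing, vanishes at zero, and satisfies Assumptions 1 to 3 with $r,S,B\le(\log M)^{O(1)}$, the programs and pieces being given. Nondecreasing convex polynomials that vanish at zero, have fixed degree, and have integer coefficients at most $M$ in absolute value give regular costs when interpolated linearly between integers.

Replace each arc by its gadget from Theorem 2, and multiply all costs and the budget by a common denominator. Every flow in the new network induces a flow $x$ in $G$, where $x_{ij}$ is the amount passing through the gadget for $(i,j)$. Conversely, every flow $x$ in $G$ extends to the new network, and the least cost of an extension is $\sum C_{ij}(x_{ij})$ times that denominator. Integer flows induce integer flows and have integer extensions of least cost. This proves the following theorem.

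**Theorem 5.** *With regular costs, the convex minimum cost flow problem and problem (1) are equivalent to the corresponding linear cost problems on a network with $m(\log M)^{O(1)}$ arcs and nonnegative integer costs and capacities of $(\log M)^{O(1)}$ bits. The replacement of each arc takes $(\log M)^{O(1)}$ time and, apart from a common scaling factor, depends only on that arc.* ♦

We give two applications.

First, Theorem 2.1 of arXiv:2612.21496 solves the linear minimum cost flow problem with integer data in expected time $n+m$ times a polylogarithm of $n$ and the largest number. By Theorem 5, an exact integer optimum for regular convex costs can be found in $(n+m)(\log M)^{O(1)}$ expected time. Binary search on $v$ gives the same bound for the integer version of (1).

Second, because the replacement is fixed in advance, it also applies to changing networks. For linear costs and polynomially bounded integer data, one can decide after every update whether fixed supplies can be routed within a fixed budget, in $m^{1+o(1)}$ total time. Chen et al. [2024] prove this for a sequence of arc insertions, and van den Brand et al. [2024] prove it for a sequence of arc deletions. Suppose that the costs are regular and that $M$ and all cost values are polynomial in $m$. By Theorem 2, the new data are then polynomially bounded as well. Inserting or deleting a convex arc amounts to polylogarithmically many updates of the same kind, so both results hold for these convex costs, with exact answers.
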